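# One merge at a time in coupling from the past

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that coalescing simulations of an ergodic Markov chain on $n$ states all merge within $O(nT_{\rm mix}\log(1/\delta))$ steps, except with probability $\delta$. The proof of Zahavy, Cohen, Kaplan and Mansour estimates how many simulations disappear during each mixing time. We show that it suffices to wait for a single one to disappear, and we bound this wait by double counting. The constant improves from $512$ to $26$.

## 1 INTRODUCTION

In reinforcement learning, the average reward of a policy is an expectation under the stationary distribution of a Markov chain. Coupling From the Past (CFTP), due to Propp and Wilson (1996, 1998), samples this distribution exactly and needs no bound on the mixing time $T_{\rm mix}$. Its cost is governed by the time that $n$ simulations, one from each state, take to merge into one.

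Propp and Wilson (1998, Theorem 5) bounded the expectation of this time by $O(nT_{\rm mix})$. Zahavy et al. (2019, Theorem 6) gave an explicit high-probability bound, which determines the cost of CFTP in their algorithms for apprenticeship learning, policy evaluation and policy gradient. This is the theorem that we reprove.

Their proof was offered as a simplification of the original, and it is the simplest that we know for general chains. (We quote the 1998 result from their account and have not examined its proof.) It passes to a balls-and-bins process and uses five lemmas. The balls are split into two groups and the bins into light and heavy ones. A case analysis then shows that a round with $m$ balls removes at least $m^2/(256n)$ of them on average, and a nonlinear recursion gives the result.

Finer bounds, with longer proofs, are known for reversible walks (Oliveira, 2012; Cooper et al., 2013; Oliveira and Peres, 2018; Kanade et al., 2019). The closest in method is that of Cooper et al., who add up the waiting times for successive meetings once at most $\log n$ walkers remain, and use a separate argument to get there. Adding up such waiting times is classical for the coalescent (Kingman, 1982), and we borrow this idea.

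We also need a birthday bound for samples whose distributions are close but not equal. Aaronson et al. (2009, Section 3.6 of the arXiv version) proved one for $\Theta(\sqrt n)$ samples by the second moment method, assuming only four-wise independence. We have full independence, which allows a direct count for any number of samples. The count is in the spirit of switching arguments and of the harmonic mean formula of Aldous (1989), but uses no result about either.

Our proof rests on two observations. First, the target bound allows order $n$ mixing times, so **we can afford to count only one merge per mixing time**, however many simulations remain. Second, **the chance of a collision among $m$ samples can be bounded from the chance for two**, using events of which at most three can occur together. Section 2.1 proves the collision bound, and Section 2.2 deduces the theorem.

### 1.1 PRELIMINARIES

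Let $P$ be the transition matrix of an ergodic Markov chain on a set $S$ of $n\ge2$ states, with stationary distribution $\mu$. The chain need not be reversible or lazy. The **total-variation distance** between distributions $Q,Q'$ on $S$ is
$$\mathrm{TV}[Q,Q']=\max_{A\subseteq S}|Q(A)-Q'(A)|=1-\sum_{s\in S}\min\{Q(s),Q'(s)\}.$$
The **mixing time** $T_{\rm mix}$ is the least $t$ for which $\mathrm{TV}[P^t(x,\cdot),\mu]\le1/8$ for all $x$. By the triangle inequality,
$$\mathrm{TV}\big[P^{T_{\rm mix}}(x,\cdot),P^{T_{\rm mix}}(y,\cdot)\big]\le \tfrac14\qquad\text{for all }x,y\in S.\tag{1}$$

Let $f_1,f_2,\ldots:S\to S$ be random maps whose entries $f_t(x)\sim P(x,\cdot)$ are all independent. At step $t$, a simulation at $x$ moves to $f_t(x)$, and simulations that reach the same state **merge**. The set of occupied states $A_t=f_t(A_{t-1})$ is a Markov chain, and its size never increases. The **coalescence time** is $T_c=\min\{t:|A_t|=1\}$.

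**Theorem 1** (Zahavy et al., 2019, Theorem 6). *Let $A_0=S$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$T_c\le 512\,nT_{\rm mix}\lceil\log_2(1/\delta)\rceil .$$

Zahavy et al. print the last factor as $\log(1/\delta)$; in their proof it counts whole repetitions. Some rounding or restriction on $\delta$ is necessary, since $T_c\ge1$ while $\log(1/\delta)\to0$ as $\delta\to1$. We prove the rounded bound with a smaller constant for every $\delta$, and we recover the unrounded bound for every $\delta\le0.95$.

### 1.2 EXAMPLE

The classical case $P(x,y)=1/n$, in which $T_{\rm mix}=1$, shows the plan. A step taken by $m$ simulations produces no merge with probability
$$\prod_{i<m}\Big(1-\frac in\Big)\le\prod_{i<m}\Big(1+\frac in\Big)^{-1}\le\Big(1+\frac{m(m-1)}{2n}\Big)^{-1}.$$
The expected wait for a merge is therefore at most $1+\frac{2n}{m(m-1)}$. Summing over $m=2,\ldots,n$ gives $\mathbb E[T_c]\le3(n-1)$.

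This calculation credits the first step with one merge, although that step typically removes a constant fraction of the simulations. Little is lost, since the true value is asymptotic to $2n$ (Dalal and Schmutz, 2002). For a general chain, we need only a replacement for the product formula.

## 2 BOUNDING THE COALESCENCE TIME

### 2.1 ONE COLLISION AMONG $m$ SAMPLES

The proof uses a single lemma. Its first display is the known bound for two samples (Aaronson et al., 2009; Zahavy et al., 2019, Lemma 2), which we derive again.

**Lemma 2.** *Let $X_1,\ldots,X_m$, with $m\ge2$, be independent samples from distributions $Q_1,\ldots,Q_m$ on $S$ such that $\mathrm{TV}[Q_i,Q_j]\le1/4$ for all $i,j$. The probability $p$ that some two samples are equal satisfies*
$$p\ \ge\ p_m:=\Big(1+\frac{12n}{m(m-1)}\Big)^{-1}.$$

*Proof.* For $i<j$, the Cauchy–Schwarz inequality gives
$$\Pr[X_i=X_j]\ \ge\ \sum_{s\in S}\min\{Q_i(s),Q_j(s)\}^2\ \ge\ \frac{(3/4)^2}{n}\ \ge\ \frac1{2n}.$$

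Let $E_{ij}$ be the event that $X_i=X_j$ and that the other $m-2$ samples differ *from one another*. These two conditions involve disjoint sets of samples, so they are independent. The second holds whenever all $m$ samples are distinct. Hence $\Pr[E_{ij}]\ge(1-p)/(2n)$.

If $E_{ij}$ occurs, then at most one other sample equals $X_i$, so there are at most three equal pairs in total. Thus at most three of these events occur together, and none occurs when all samples are distinct. Taking the expectation of the number that occur,
$$3p\ \ge\ \sum_{i<j}\Pr[E_{ij}]\ \ge\ \frac{m(m-1)}{2}\cdot\frac{1-p}{2n}.$$
This rearranges to $p\ge p_m$. $\square$

### 2.2 FROM ONE MERGE TO FULL COALESCENCE

We now repeat the calculation of Section 1.2, with $T_{\rm mix}$ steps in place of one.

**Theorem 3.** *For every nonempty starting set $A_0\subseteq S$,*
$$\mathbb E[T_c]\le13\,(n-1)\,T_{\rm mix}.$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
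$$T_c\le26\,nT_{\rm mix}\lceil\log_2(1/\delta)\rceil .$$

*Proof.* Group the steps into consecutive blocks of length $T_{\rm mix}$. Condition on the past at the start of a block, and suppose that $m\ge2$ simulations remain. Compare them with $m$ independent copies of the chain started from the same states.

Simulations at different states use different entries of the random maps. So any given $m$ paths that never meet have the same probability in both systems, namely the product of their transition probabilities. The probability of no merge in the block therefore equals the probability that the independent copies never meet in it. This is at most the probability that their endpoints are distinct, which is at most $1-p_m$ by (1) and Lemma 2.

Let $B_m$ be the number of blocks that start with exactly $m$ simulations. The number of simulations never increases, so $B_m>\ell$ requires the first $\ell$ such blocks to pass without a merge. Hence $\Pr[B_m>\ell]\le(1-p_m)^\ell$ and $\mathbb E[B_m]\le1/p_m$. Since $T_c\le T_{\rm mix}\sum_{m=2}^nB_m$,
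$$\mathbb E[T_c]\ \le\ T_{\rm mix}\sum_{m=2}^n\Big(1+\frac{12n}{m(m-1)}\Big)\ =\ 13\,(n-1)\,T_{\rm mix},$$
where we used $\sum_{m=2}^n\frac1{m(m-1)}=1-\frac1n$.

Markov's inequality now gives $\Pr[T_c>26nT_{\rm mix}]\le1/2$ from every starting set. Applying this to $k$ successive periods, the Markov property yields $\Pr[T_c>26knT_{\rm mix}]\le2^{-k}$. Take $k=\lceil\log_2(1/\delta)\rceil$. $\square$

Theorem 1 follows by taking $A_0=S$.

**Remark (the unrounded bound).** If $\delta\le1/2$, then $26\lceil\log_2(1/\delta)\rceil\le52\log_2(1/\delta)\le76\ln(1/\delta)$. If $1/2<\delta\le0.95$, then the ceiling equals $1$ and $26\le512\ln(1/\delta)$. So for every $\delta\le0.95$ we obtain the bound $512\,nT_{\rm mix}\log(1/\delta)$ exactly as printed, whether the logarithm is natural or binary.

**Remark (running from the past).** CFTP composes the maps in the opposite order and stops at the first $t$ for which $f_1\circ\cdots\circ f_t$ is constant. For each $t$, this map has the same distribution as $f_t\circ\cdots\circ f_1$. In either order, a constant composition stays constant when further maps are added. The number of CFTP iterations is therefore distributed as $T_c$ with $A_0=S$, and Theorem 3 applies to it.

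## 3 DISCUSSION

We proved the coalescence bound for all finite ergodic chains with one counting lemma and a telescoping sum. The argument needs no division of the simulations or states into classes, no variance estimate and no recursion. It also needs no domination argument comparing the true process with one that merges only at the ends of blocks, because it never looks beyond the first merge in a block.

The order $nT_{\rm mix}$ cannot be improved in general: Zahavy et al. (2019, Theorem 5) give chains on which two simulations already need $nT_{\rm mix}/6$ steps in expectation. Their longer analysis does describe how quickly the number of simulations falls in the early blocks, which ours does not. That information is useful for counting the total work of the surviving simulations, but the coalescence theorem does not require it.
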